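# The Price of Estimate Collapsibility beyond Strong d-Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator of a Bayesian network collapses onto the strong d-convex hull of a target set, whereas the model collapses onto the often much smaller d-convex hull. This paper determines whether a change of estimator can close the gap, and at what cost. An explicit estimator collapses onto all d-convex sets at once, and no consistent estimator collapses onto any other set. The improvement is, however, exponentially expensive. We construct well-conditioned Gaussian networks with $p$ vertices and bounded degree on which every estimator that collapses around each edge onto a d-convex set of $o(p)$ vertices needs $\exp(\Omega(p))$ observations to reach constant accuracy. Maximum likelihood needs $O(\log p)$. The bound is tight up to the constant in the exponent. For binary variables and collapsible sets of bounded size, the same graphs rule out any rate faster than $n^{-1/4}$ until $n$ is exponential in $p$.

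**Keywords:** Completed partially directed acyclic graphs; Estimate collapsibility; d-Convex hull; Sample complexity

## 1. Introduction

Questions put to a large causal Bayesian network usually concern a few variables. Collapsibility allows such a question to be answered in a small submodel. *Model collapsibility* says that the submodel is correctly specified. *Estimate collapsibility* says that fitting it gives exactly the marginal of the global fit, so that answers to different questions all come from one fitted network.

In undirected graphical models the two notions coincide for maximum likelihood (Asmussen and Edwards, 1983; Frydenberg, 1990). In directed acyclic graphs (DAGs) they differ. Kim and Kim (2006), Xie and Geng (2009) and Deng et al. (2025) gave graphical criteria for the directed case. Heng et al. (2026) identified the smallest model collapsible superset of a target $R$ as its d-convex hull $ch(R)$. Deng et al. (2026) identified the smallest estimate collapsible superset as the strong d-convex hull $sch(R)$, and applied it to causal effects in completed partially directed acyclic graphs (CPDAGs). For a single interventional mean, Guo et al. (2023) determined which variables can be dropped if only asymptotic efficiency is to be preserved.

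The minimality of $sch(R)$ is a statement about one estimator. It leaves open whether another estimator could have smaller collapsible sets, and how much accuracy it would have to give up. We know of no earlier lower bound that applies to all collapsible estimators. The contributions of this paper are the following.

(i) We show that a moment completion estimator collapses onto exactly the d-convex sets and depends only on the CPDAG (Theorem 1). This can shrink the collapsible set from $p$ vertices to $\log_2(p+1)$. In the Gaussian case the estimator is the matrix completion of Ben-David and Rajaratnam (2012), applied to the sample covariance.

(ii) Our main result is that in the Gaussian case every estimator with small collapsible sets needs exponentially many observations (Theorem 2). The estimator may be randomized, biased or discontinuous. Unless the sample size is exponential, the worst-case size of the strong d-convex hull is therefore optimal up to a constant factor.

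(iii) For binary variables, the same construction shows that collapsible sets of bounded size raise the dependence on the accuracy $\varepsilon$ from $\varepsilon^{-2}$ to at least $\varepsilon^{-4}$, up to an exponential sample size.

Section 2 fixes notation, and Section 3 studies the completion estimator. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Graphs and Hulls

Let $G=(V,E)$ be a DAG with $p=|V|$. Write $pa(v)$ for the parents of $v$, $fa(v)=pa(v)\cup\{v\}$, and $G_H$ for the subgraph induced by $H$. Degrees and connectedness refer to the skeleton. The model $\mathcal P(G)$ consists of the distributions that factorize according to $G$. These are either centred nonsingular Gaussians or positive distributions on fixed finite state spaces $\mathcal X_v$ (the multinomial case). Marginals are written $P_H$.

An *inducing path* of $H$ joins two non-adjacent vertices $u,v\in H$ in such a way that its internal vertices in $H$ are colliders and its colliders are ancestors of $u$ or $v$. The set $H$ is *d-convex* if it has no inducing path. We use two known facts.

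**Fact 1** (Xie and Geng, 2009; Heng et al., 2026). $H$ is d-convex if and only if $\{P_H:P\in\mathcal P(G)\}=\mathcal P(G_H)$. Every $R$ has a smallest d-convex superset $ch(R)$.

**Fact 2** (Xie and Geng, 2009; Deng et al., 2026). The maximum likelihood estimator (MLE) for $G$ has the MLE for $G_H$ as its marginal if and only if $H$ is ancestral in some DAG Markov equivalent to $G$. Such sets are called *strongly d-convex*, and $sch(R)$ is the smallest one containing $R$.

The two ends of an edge always form a d-convex set.

### 2.2 Estimators and Collapsibility

An *estimator* $T$ for $G$ is a measurable function of a sample $\mathbf X$ of $n$ independent observations and of an independent random seed $\omega$. It either returns a member of $\mathcal P(G)$ or fails. The columns of $\mathbf X$ indexed by $H$ are denoted by $\mathbf X_H$.

**Definition 1.** $T$ is *collapsible onto* $H$ if some estimator $T_H$ for $G_H$ satisfies
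$$T(\mathbf X,\omega)_H=T_H(\mathbf X_H,\omega)$$
whenever $T$ does not fail. It is *$k$-collapsible* if every edge lies in a d-convex set of at most $k$ vertices onto which $T$ is collapsible.

In the Gaussian case, $\mathrm{err}(Q,P)$ is the largest absolute difference between corresponding entries of the two covariance matrices. In the multinomial case, it is the largest total variation distance between marginals on at most three variables. A failure counts as infinite error.

The pair $(G,P)$ is *$\kappa$-regular* if all degrees are at most $\kappa$ and:

- in the Gaussian case, the covariance eigenvalues lie in $[1/\kappa,\kappa]$;
- in the multinomial case, every $P(x_v\mid x_{pa(v)})$ is at least $1/\kappa$.

The following standard bound is our benchmark.

**Proposition 1.** Let $(G,P)$ be $\kappa$-regular and $\varepsilon,\gamma\in(0,1)$. The MLE has error at most $\varepsilon$ with probability at least $1-\gamma$ if $n\ge C_\kappa\varepsilon^{-2}\log(2p/\gamma)$ in the Gaussian case, or if $n\ge C_\kappa p\,\varepsilon^{-2}\log(2p/\gamma)$ in the multinomial case.

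*Proof.* Constants here depend on $\kappa$. Let $\Delta$ be the largest error in an entry of the empirical covariance matrices, or frequency tables, of the sets $fa(v)$. Bernstein's inequality and a union bound give
$$\Pr(\Delta>t)\le Cp\exp(-cnt^2),\qquad 0<t\le1.\tag{1}$$
Suppose that $\Delta\le c$.

The Gaussian precision matrix is $\sum_v(\Sigma_{fa(v)}^{-1}-\Sigma_{pa(v)}^{-1})$, with terms padded by zeros. The MLE substitutes the sample covariance in this formula. Each row involves boundedly many nonzero entries, so the precision matrix has operator norm error at most $C\Delta$. By regularity, so does its inverse.

In the multinomial case, each estimated conditional probability has error at most $C\Delta$. The Kullback–Leibler divergence is therefore at most $Cp\Delta^2$, and Pinsker's inequality applies. ∎

## 3. Collapsibility onto d-Convex Hulls

### 3.1 The Completion Estimator

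Let $\mathcal S(G)$ be the family of sets $S$ with $v\in S\subseteq fa(v)$ for some $v$. Apart from singletons, this is the support of the characteristic imset of Studený et al. (2010).

**Definition 2.** In the Gaussian case, the *statistics of $G$* are the products $x_ux_v$ with $\{u,v\}\in\mathcal S(G)$, including $u=v$. In the multinomial case, they are the products $\prod_{u\in S}h_u(x_u)$ with $S\in\mathcal S(G)$ and $\sum_{x\in\mathcal X_u}h_u(x)=0$ for each $u$. The *completion estimator* returns the $Q\in\mathcal P(G)$ under which these statistics have their empirical means, and fails if there is none.

Write $\hat\Sigma$ for the sample second moment matrix and $\mu$ for the empirical distribution.

**Algorithm 1** (Completion). Visit the vertices $v$ in topological order. With $Q$ already defined on the earlier vertices, and $pa=pa(v)$, extend it as follows.

- *Gaussian case.* Put $\beta=(\Sigma^Q_{pa})^{-1}\hat\Sigma_{pa,v}$. Give $X_v$ conditional mean $\beta^\top X_{pa}$ and conditional variance $\hat\Sigma_{vv}-\hat\Sigma_{v,pa}\beta$. Fail if this variance is not positive.
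- *Multinomial case.* Put $Q(x_v,x_{pa})=\mu(x_v,x_{pa})+\{Q(x_{pa})-\mu(x_{pa})\}/|\mathcal X_v|$, and use the resulting conditional distribution of $X_v$. Fail if some entry is not positive.

**Lemma 1.** The distribution in Definition 2 is unique when it exists. Algorithm 1 finds it in that case, and fails otherwise.

*Proof.* Suppose that $Q$ is determined before $v$. In the Gaussian case, matching the variance of $X_v$ and its covariances with its parents is equivalent to the stated choice of parameters. This is Proposition 3.3 of Ben-David and Rajaratnam (2012).

In the multinomial case, the statistics with $v\in S\subseteq fa(v)$ span the functions of $(x_v,x_{pa})$ that sum to zero over $x_v$. Matching them means that $Q(x_v,x_{pa})-\mu(x_v,x_{pa})$ does not depend on $x_v$. This is the stated formula. ∎

**Theorem 1.** For every DAG $G$, the following statements hold.

(i) The completion estimator depends only on the Markov equivalence class of $G$.

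(ii) It is collapsible onto every d-convex set $H$, with $T_H$ the completion estimator for $G_H$. In particular, it is 2-collapsible.

(iii) If $(G,P)$ is $\kappa$-regular, $\varepsilon,\gamma\in(0,1)$ and $n\ge C_\kappa^{\,p}\varepsilon^{-2}\log(2/\gamma)$, then its error is at most $\varepsilon$ with probability at least $1-\gamma$.

(iv) No sequence of estimators that is consistent on $\mathcal P(G)$ is collapsible onto a set that is not d-convex.

*Proof.* (i) Equivalent DAGs are connected by reversals of edges $u\to v$ with $pa(v)=fa(u)$ (Chickering, 1995). Before and after such a reversal, $u$ and $v$ together contribute to $\mathcal S(G)$ exactly the subsets of $fa(u)\cup fa(v)$ that meet $\{u,v\}$. Hence neither the statistics nor the model changes.

(ii) Let $Q$ be the output. By Fact 1, $Q_H\in\mathcal P(G_H)$. Since $\mathcal S(G_H)\subseteq\mathcal S(G)$, it matches the statistics of $G_H$. Lemma 1 now applies to $G_H$.

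(iii) Let $D_j$ be the error on the first $j$ vertices, measured in the largest covariance entry or in total variation. Step $j$ is a smooth function of boundedly many inputs, and at the true inputs it returns the true conditional distribution. By regularity, if $D_{j-1}+\Delta\le c$, then the step does not fail and $D_j\le C(D_{j-1}+\Delta)$. Thus $D_p\le(2C)^p\Delta$ whenever the right side is at most a small constant. Now use (1).

(iv) Collapsibility and consistency make each $P_H$ a limit of members of $\mathcal P(G_H)$. Being positive, $P_H$ belongs to $\mathcal P(G_H)$. Conversely, every member of $\mathcal P(G_H)$ extends to $\mathcal P(G)$ by adding independent variables. Fact 1 shows that $H$ is d-convex. ∎

### 3.2 Causal Effects in CPDAGs

**Corollary 1.** In a CPDAG, let $R$ consist of a treatment $X$, an outcome $Y$ and all possible parents of $X$. Whenever the completion estimate exists, all possible effects of $X$ on $Y$ computed from it are reproduced exactly by running Algorithm 1 on $ch(R)$.

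*Proof.* By Fact 1, $ch(R)$ is the same for all DAGs in the class. Each possible effect is obtained by adjusting for the parents of $X$, or is null if $Y$ is one of them (Maathuis et al., 2009). It is therefore a function of $Q_R$. Apply parts (i) and (ii) of Theorem 1. ∎

**Example 1.** Direct a complete binary tree towards its root $Y$, and let $X$ be a leaf. Every edge lies in a V-structure, so $sch(\{X,Y\})=V$. In contrast, $ch(\{X,Y\})$ is the path from $X$ to $Y$, which has $\log_2(p+1)$ vertices.

**Remark 1.** The possible parents cannot simply be omitted from $R$. Take the complete DAG on $B,U,X,M$ in this order, and add $B\to Y\leftarrow M$. Both hulls of $\{X,Y\}$ equal $\{B,X,M,Y\}$. The set $\{B\}$ satisfies the back-door criterion in that subgraph, but leaves $X\leftarrow U\to M\to Y$ open in the full graph. Thus Theorem 3 of Deng et al. (2026), which we do not use, needs a further hypothesis.

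## 4. A Lower Bound for All Collapsible Estimators

We now show that the factor $C_\kappa^{\,p}$ in Theorem 1 cannot be avoided in the Gaussian case. We first build a graph in which the edge correlations of any accurate member of the model satisfy an equation to exponential precision. We then prove that locally computed estimates cannot satisfy it to precision much better than $n^{-1/2}$.

Gaussian and binary variables are treated together. Put $\iota=0$ in the first case and $\iota=1$ in the second. In this section, $c$ and $C$ denote positive absolute constants.

### 4.1 A Graph That Amplifies Errors

Fix $k\ge2$ and $m\ge1$. The graph $G^0$ begins with a directed path from $A_0$ to $B_0$, called the *base*. The base consists of consecutive blocks
$$I,\ W_1,\ J,\ W_2,\ K\qquad\text{of sizes}\qquad k,\ k-1,\ k,\ k-1,\ k.$$
For $t=1,\dots,m$, add a *layer* of six new vertices in the order below, where $(A,B)=(A_{t-1},B_{t-1})$.

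| Vertex | $U_1$ | $U_2$ | $U_3$ | $U_4$ | $B_t$ | $A_t$ |
|---|---|---|---|---|---|---|
| First parent | $B$ | $A$ | $A$ | $U_1$ | $B$ | $U_2$ |
| Other parents | $A$ | $B,U_1$ | $B$ | $U_3$ | $A$ | $U_4$ |

Let $W_3$ be the set of all $6m$ added vertices, and put
$$V_1=I\cup W_1\cup J,\qquad V_2=J\cup W_2\cup K,\qquad V_3=I\cup W_3\cup K.$$

The base and the edges from first parents form a spanning tree. Let $\lambda=9/10$, and let $\theta>0$ be a sufficiently small absolute constant. For $a,b\in[-30,30]$, let $P_{a,b}\in\mathcal P(G^0)$ be the Markov distribution on this tree with standard normal marginals, or uniform marginals on $\{-1,1\}$, and with edge correlations

- $\theta\exp(a/30)$ on the $k$ edges that touch $W_1$;
- $\theta\exp(b/30)$ on the $k$ edges that touch $W_2$;
- $\lambda$ on all other tree edges.

Correlations multiply along tree paths.

These distributions are $\kappa_0$-regular for an absolute $\kappa_0$. In the binary case, conditional probabilities are at least $1/20$. In the Gaussian case, the tree is a path with pendant pieces of bounded size, so both the covariance and the precision matrix have bounded absolute row sums.

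**Lemma 2.** There are an absolute constant $\varepsilon_0>0$ and a continuous function $\Psi$ of the correlations on the edges touching $W_3$ with the following property. If $Q\in\mathcal P(G^0)$ has edge correlations $r_e$, and $\mathrm{err}(Q,P_{a,b})\le\varepsilon\le\varepsilon_0$ for some $a,b$, then
$$\Big|\prod_{e\in\text{base}}r_e-\Psi\Big|\le1.1^{-m}+C\iota\varepsilon^2.$$

*Proof.* Let $\Sigma$ be the correlation matrix of $Q$, and put $\rho_t=\Sigma_{A_tB_t}$. The base is a Gaussian or binary Markov chain under $Q$, so $\rho_0=\prod_{e\in\text{base}}r_e$.

*One Gaussian layer.* Consider a layer together with $A$ and $B$. All vertices preceding $U_2$ are its parents, and every other new vertex has two parents. If $v$ has first parent $w$ and other parent $w'$, then for each earlier $u$,
$$\Sigma_{vu}=\frac{(\Sigma_{vw}-\Sigma_{vw'}\Sigma_{ww'})\Sigma_{wu}+(\Sigma_{vw'}-\Sigma_{vw}\Sigma_{ww'})\Sigma_{w'u}}{1-\Sigma_{ww'}^2}.\tag{2}$$
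Hence $\rho_t=\Phi(\rho_{t-1},\mathbf r_t)$, where $\mathbf r_t$ lists the 13 edge correlations of the layer and $\Phi$ is a fixed rational function.

Let $\mathbf r^*$ equal $\lambda$ on tree edges and $0$ on the others. At $(\rho,\mathbf r)=(0,\mathbf r^*)$, recursion (2) returns the correlations of two independent trees, on $\{A,U_2,U_3,A_t\}$ and $\{B,U_1,U_4,B_t\}$. All its denominators equal 1 there.

Let $d(u,v)=\partial\Sigma_{uv}/\partial\rho$ at this point. Then $d(A,B)=1$, and $d$ vanishes on edges. Differentiating (2) gives
$$d(v,u)=\lambda\{d(w,u)-\Sigma_{w'u}\,d(w,w')\}.$$
Successively,
$$\begin{aligned}
d(U_3,U_1)&=\lambda\{0-\lambda\,d(A,B)\}=-\lambda^2,\\
d(U_4,U_2)&=\lambda\{0-\lambda^2d(U_1,U_3)\}=\lambda^5,\\
d(B_t,U_2)&=\lambda\{0-\lambda\,d(B,A)\}=-\lambda^2,\\
d(A_t,B_t)&=\lambda\{d(U_2,B_t)-\lambda^3d(U_2,U_4)\}=-\lambda^3-\lambda^9<-1.11.
\end{aligned}$$
So there is an absolute $\delta>0$ such that the denominators are at least $1/2$, and $\partial\Phi/\partial\rho\le-1.1$, on the box $|\rho|\le\delta$, $\|\mathbf r-\mathbf r^*\|_\infty\le\delta$.

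Under $P_{a,b}$, correlations between the two trees are at most $3\theta$. Take $\theta\le\delta/6$ and $\varepsilon_0$ small. Then every $(\rho_{t-1},\mathbf r_t)$ lies in the box.

*One binary layer.* Standardize the variables under $Q$. For $z\in\{v,u\}$, write $E_Q(X_z\mid X_w,X_{w'})=L_z+N_z$, where $L_z$ is the linear regression on the two parents. By conditional independence and orthogonality,
$$\Sigma_{vu}=E_Q(L_vL_u)+E_Q(N_vN_u).$$
The first term is the right side of (2).

Under $P_{a,b}$ the remainders $N_z$ vanish. Indeed, that law is invariant under a global change of sign, and an odd function of two signs is linear. Moreover, $N_z$ is a smooth function of a three-variable table whose true entries are at least $20^{-3}$. Hence $|N_z|\le C\varepsilon$ under $Q$, and (2) holds up to $O(\varepsilon^2)$. A layer consists of boundedly many smooth steps. In both cases, therefore,
$$|\rho_t-\Phi(\rho_{t-1},\mathbf r_t)|\le C\iota\varepsilon^2.\tag{3}$$

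*Inverting the layers.* Let $\psi_{\mathbf r}(y)$ be the point $\rho\in[-\delta,\delta]$ that minimizes $|\Phi(\rho,\mathbf r)-y|$, where $\mathbf r$ is first projected onto its box. This function is continuous, and it is $(1/1.1)$-Lipschitz in $y$. Put $y_m=0$, $y_{t-1}=\psi_{\mathbf r_t}(y_t)$ and $\Psi=y_0$. Since $\rho_{t-1}=\psi_{\mathbf r_t}(\Phi(\rho_{t-1},\mathbf r_t))$, inequality (3) gives
$$|\rho_{t-1}-y_{t-1}|\le\big(|\rho_t-y_t|+C\iota\varepsilon^2\big)/1.1.$$
Iterating from $t=m$ proves the lemma. ∎

### 4.2 The Precision of Local Functions

After logarithms are taken, Lemma 2 will give a relation $f_1+f_2\approx f_3$, in which $f_j$ sees only $\mathbf X_{V_j}$. The sets $V_j$ overlap, and arbitrary functions could use the shared columns to coordinate their errors. To cancel such effects, we evaluate the functions on several overlapping copies of the data. The use of such copies is in the spirit of the inflation technique of Wolfe et al. (2019).

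**Definition 3.** A *pattern* is a graph with at most 20 vertices, each of type $I$, $J$ or $K$, in which adjacent vertices have different types. Its edges carry labels in $[-30,30]$. On every triangle, the labels of the $IJ$, $JK$ and $IK$ edges have the form $a$, $b$ and $a+b$.

A *realization* of a pattern gives each vertex $n$ rows of data for the block of its type. It gives each $IJ$, $JK$ or $IK$ edge $n$ rows for $W_1$, $W_2$ or $W_3$, respectively.

**Lemma 3.** If $\theta$ is small enough, every pattern has a random realization such that the following hold.

(i) A triangle with labels $a,b,a+b$ carries a sample from $P_{a,b}$. An $IJ$ edge with label $a$, together with its ends, carries a sample from $(P_{a,0})_{V_1}$.

(ii) The restriction to an induced subpattern has the law assigned to that subpattern. Different connected components are independent.

(iii) For a four-cycle with types $I,J,I,J$, changing one label by $t$ changes the law by at most $C|t|\sqrt{nk}$ in total variation.

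*Proof.* We construct one row and take $n$ independent copies. Under $P_{a,b}$, the laws of $X_I$, $X_J$ and $X_K$ are fixed. The laws of $(X_I,X_J)$, $(X_J,X_K)$ and $(X_I,X_K)$ depend only on $a$, $b$ and $a+b$, respectively. Put $s=(\theta\exp(a/30))^k$ and $s'=(\theta\exp(b/30))^k$.

*Gaussian vertex data.* Give each vertex its true covariance matrix. Give adjacent vertices the cross-covariance prescribed by their label, and non-adjacent vertices cross-covariance zero. The diagonal blocks $(\lambda^{|i-j|})$ have eigenvalues in $[1/19,19]$. Each nonzero off-diagonal block has rank one and norm at most $3\theta/(1-\lambda^2)$. For small $\theta$, the whole matrix therefore has eigenvalues in $[c,C]$. Property (ii) is immediate.

*Binary vertex data.* Let $x$ be the last variable of $I$, let $y,y'$ be the first and last of $J$, and let $z$ be the first of $K$. Put $\ell=E(yy')=\lambda^{k-1}$. Relative to the product of its three marginals, $(X_I,X_J,X_K)$ has density
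$$(1+sxy)(1+s'y'z)=1+sxy+s'y'z+ss'\ell xz+ss'xz(yy'-\ell).$$
Associate the four nonconstant terms with edges of types $IJ$, $JK$, $IK$ and with triangles, in that order. This defines a function $\chi_F$ for each edge or triangle $F$ of the pattern. It satisfies $|\chi_F|\le C\theta$, and it has mean zero in the data of each vertex of $F$.

Relative to the product of the vertex laws, use the density
$$\sum_{\mathcal F}\prod_{F\in\mathcal F}\chi_F,$$
where $\mathcal F$ runs over all collections of pairwise vertex-disjoint edges and triangles, including the empty one. There are boundedly many terms, so the density lies in $[1/2,3/2]$ for small $\theta$. Integrating out a vertex deletes exactly the terms that involve it, and the sum factorizes over components. This gives (ii), and the correct law on each edge and triangle.

*Edge data.* Given the vertex data, fill in the edges independently. For each edge, use the true conditional law of its block $W_j$ given its two ends, which is determined by the label. Under $P_{a,b}$, the three blocks $W_j$ are conditionally independent given $X_I,X_J,X_K$ and have exactly these laws. This proves (i) and (ii).

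*Change of one label.* Since $|ds/da|\le1$, the vertex covariance changes by $O(|t|)$ in Frobenius norm in the Gaussian case. In the binary case, the vertex density changes by $O(|t|)$ pointwise. The Kullback–Leibler divergence of the vertex data is thus $O(t^2)$. By the chain rule, the altered edge adds at most $\mathrm{KL}(P_{a,0}\|P_{a+t,0})\le Ckt^2$. Summing over rows and applying Pinsker's inequality proves (iii). ∎

The next lemma adapts the self-correction argument for linearity testing of Blum et al. (1993). Approximate versions of that argument go back to Gemmell et al. (1991). Write $[N]=\{1,\dots,N\}$.

**Lemma 4.** Suppose that $\varphi:[4N]\to\mathbb R$ satisfies

(a) $|\varphi(i)+\varphi(j)-\varphi(i+j)|\le\zeta$ for all but at most $N^2/20$ pairs in $[2N]^2$;

(b) $|\varphi(i+1)-\varphi(i)|\le\zeta$ for all but at most $N/10$ values $i\in[2N]$;

(c) $|\varphi(i)-i/N|\le1/4$ for all but at most $N/10$ values $i\in[2N]$.

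Then $\zeta\ge1/(14N)$.

*Proof.* For $0\le u\le N$ and $i\in[N]$, put $D_u(i)=\varphi(i+u)-\varphi(i)$. Applying (a) to $(i+u,j)$ and $(i,j+u)$ gives $|D_u(i)-D_u(j)|\le2\zeta$ for all but at most $N^2/10$ pairs in $[N]^2$. Fixing a suitable $j$ gives a number $g_u$ such that
$$|D_u(i)-g_u|\le2\zeta\quad\text{for all but at most }N/10\text{ values }i\in[N].\tag{4}$$
Here $g_0=0$.

For $u<N$, some $i$ satisfies (4) for both $u$ and $u+1$, and also satisfies (b) at $i+u$. Hence $|g_{u+1}-g_u|\le5\zeta$. Likewise, some $i$ satisfies (4) for $u=N$, and (c) at both $i$ and $i+N$. Hence $g_N\ge1/2-2\zeta$. It follows that $1/2\le(5N+2)\zeta\le7N\zeta$. ∎

From now on, $\eta=10^{-4}$.

**Lemma 5.** There is a finite set $\Theta\subseteq[-30,30]^2$, depending only on $n$ and $k$, with the following property. Let $f_j=f_j(\mathbf X_{V_j},\omega)$, $j=1,2,3$, be measurable real functions with a common seed. Suppose that for every $(a,b)\in\Theta$, with probability at least $1-\eta$ under $P_{a,b}$,
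$$|f_1+f_2-f_3|\le\tau\qquad\text{and}\qquad|f_1-a|\le1/16.\tag{5}$$
Then $\tau\ge c/\sqrt{nk}$.

*Proof.* The argument uses finitely many patterns, determined by $n$ and $k$. Let $\Theta$ contain the pairs $(a,b)$ of their triangles and the pairs $(a,0)$ of their $IJ$ edges.

In a realization, the *value* of an $IJ$, $JK$ or $IK$ edge is $f_1$, $f_2$ or $f_3$, evaluated on the data of the edge and its ends. The same seed is used throughout. Labels and values count positively in the directions $I\to J$, $J\to K$ and $I\to K$, and negatively in the reverse directions. Every oriented cycle thus has a *label sum* and a *value sum*. A triangle has label sum zero. By Lemma 3(i) and (5), its value sum is at most $\tau$ in absolute value, except with probability $\eta$.

A *ring* is an oriented four-cycle with types $I,J,I,J$ and labels in $[-4,4]$.

*Claim.* If two rings with the same label sum are realized independently, their value sums differ by at most $32\tau$, except with probability $32\eta$.

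To prove this, take the cylindrical grid with vertices $(i,j)\in(\mathbb Z/4\mathbb Z)\times\{0,1,2\}$. Give $(i,j)$ type $I$ if $i+j$ is even, and type $J$ otherwise. Put the two rings in rows 0 and 2. Let $h_i$ and $h_i'$ be their signed labels from position $i$ to position $i+1$.

Give row 1 the signed labels $h_i$, and give the edges between rows 0 and 1 the label zero. Give the edge from $(i,1)$ to $(i,2)$ the signed label $w_i$, where
$$w_0=0,\qquad w_{i+1}=w_i+h_i'-h_i.$$
This recursion closes around the cylinder because the two label sums agree. All eight squares now have label sum zero, and $|w_i|\le24$.

In each square, insert a vertex of type $K$ joined to the four corners. Give one new edge the label zero. Since the square has label sum zero, the other three new edges can be labelled so that all four triangles have label sum zero. These labels are at most 28 in absolute value. We obtain a pattern with 20 vertices and 32 triangles.

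By Lemma 3(ii), rows 0 and 2 are independent realizations of the two rings. Add the value sums of the 32 coherently oriented triangles. All interior edges cancel, leaving the difference between the value sums of the rings. A union bound proves the claim.

Now take $N=\lceil C_1\sqrt{nk}\,\rceil$, with the absolute constant $C_1$ so large that the bound in Lemma 3(iii) is at most $\eta$ for $t=1/N$. For $i\in[4N]$, independently realize a ring with signed labels $(i/N,0,0,0)$, and let $\varphi(i)$ be its value sum. We check the inequalities of Lemma 4 with $\zeta=96\tau$.

For a given $i$, the inequality in (c) fails with probability at most $4\eta$, by the second part of (5).

For (b), apply the claim to ring $i$ and an independent copy of it. Then replace the copy by ring $i+1$, using Lemma 3(iii). The failure probability is at most $33\eta$.

For (a), independently realize the complete bipartite pattern with vertices $x,x'$ of type $I$ and $y_0,y_1,y_2$ of type $J$. Label the edges $xy_0$, $xy_1$, $xy_2$ by $0$, $i/N$, $(i+j)/N$, and label all edges at $x'$ by zero. The rings
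$$(x,y_1,x',y_0),\qquad(x,y_2,x',y_1),\qquad(x,y_2,x',y_0)$$
have label sums $i/N$, $j/N$ and $(i+j)/N$. The value sums of the first two add up exactly to that of the third. Compare them with $\varphi(i)$, $\varphi(j)$ and $\varphi(i+j)$ by the claim. The inequality in (a) then fails with probability at most $96\eta$.

By Markov's inequality, the probability that one of (a), (b), (c) has too many exceptions is at most
$$(96\cdot80+33\cdot20+4\cdot20)\,\eta=8420\,\eta<1.$$
Some outcome therefore satisfies the hypotheses of Lemma 4, which gives $96\tau\ge1/(14N)$. ∎

### 4.3 The Required Sample Size

For each edge $e$ of $G^0$, fix a connected set $H_e\supseteq e$ with at most $k$ vertices. A *local rule* is a family of measurable real functions $\hat r_e(\mathbf X_{H_e},\omega)$. It *succeeds* at $(a,b)$ if the numbers $\hat r_e$ are the edge correlations of some $Q\in\mathcal P(G^0)$ with $\mathrm{err}(Q,P_{a,b})\le\varepsilon$.

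**Proposition 2.** Let $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant. If a local rule succeeds with probability at least $1-\eta$ at every point of $\Theta$, then
$$n\ge\exp(-Ck)\,\big(1.1^{-m}+\iota\varepsilon^2\big)^{-2}.\tag{6}$$

*Proof.* A path that starts in $W_j$ and leaves $V_j$ must traverse a whole block of size $k$. A connected set that meets no $W_j$ lies inside $I$, $J$ or $K$. Hence every $H_e$ lies in some $V_j$, and we assign $e$ to one such $j$. An edge touching $W_j$ is necessarily assigned to $j$. In particular, $\Psi$ evaluated at the $\hat r_e$ is a function of $(\mathbf X_{V_3},\omega)$.

Let $E_j$ be the set of base edges assigned to $j$, and let $r_e^0$ be the correlation on $e$ under $P_{0,0}$. Put $q=(\theta/3)^{5k}$, and for base edges put $L_e=\log\{\max(\hat r_e,\theta/3)/r_e^0\}$. Define
$$f_1=\frac{30}{k}\sum_{e\in E_1}L_e,\qquad f_2=\frac{30}{k}\sum_{e\in E_2}L_e,\qquad f_3=\frac{30}{k}\Big\{\log\frac{\max(\Psi,q)}{\prod_{e\in\text{base}}r_e^0}-\sum_{e\in E_3}L_e\Big\}.$$

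Suppose that the rule succeeds. On the base, each $\hat r_e$ is at least $\theta/3$, and each $L_e$ is within $C\varepsilon$ of its true value. The true value is $a/30$ on the $k$ edges touching $W_1$, and zero on the rest of $E_1$. Since $|E_1|\le5k$, we get $|f_1-a|\le C\varepsilon\le1/16$.

Moreover, $\prod_{e\in\text{base}}\hat r_e\ge q$, so Lemma 2 gives
$$|f_1+f_2-f_3|=\frac{30}{k}\Big|\log\prod_{e\in\text{base}}\hat r_e-\log\max(\Psi,q)\Big|\le\frac Cq\big(1.1^{-m}+\iota\varepsilon^2\big).$$
Lemma 5 now yields (6). ∎

Repeating the graph removes the need for a success probability close to one.

**Theorem 2.** There are absolute constants $\kappa_0,\varepsilon_0,C$, and for each $\gamma\in(0,1)$ constants $c_\gamma,C_\gamma>0$, with the following property. For all $k\ge2$ and $p\ge C_\gamma k$, there is a DAG $G$ with $p$ vertices and maximum degree 6 on which the following holds.

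Let $0<\varepsilon\le\varepsilon_0$. Suppose that a $k$-collapsible estimator has error at most $\varepsilon$ with probability at least $\gamma$ at every $P\in\mathcal P(G)$ for which $(G,P)$ is $\kappa_0$-regular. Then

(i) for Gaussian variables, $n\ge\exp(c_\gamma p)$;

(ii) for binary variables, $n\ge\min\{\exp(c_\gamma p),\ \exp(-Ck)\,\varepsilon^{-4}\}$.

*Proof.* Choose $M$ with $(1-\eta)^M<\gamma$, and put $m=\lfloor p/(6M)-k\rfloor$. For large $C_\gamma$, we have $m\ge p/(12M)$. Take $M$ copies of $G^0$. Arrange the remaining vertices, at least $Mk$ of them, in a directed path called the *spine*. Make the vertex $A_0$ of copy $j$ a child of the $(jk)$-th spine vertex. The maximum degree is 6.

Every vertex descends from the first spine vertex. Hence $\mathcal P(G)$ contains a tree distribution in which all correlations are positive. By Fact 1, every d-convex set is connected. A connected set of at most $k$ vertices meets at most one copy, and its intersection with that copy is connected.

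Consider distributions in which the spine variables are independent standard normals or uniform signs, and the copies are independent of the spine and of one another, with laws $P_{a_j,b_j}$. They are $\kappa_0$-regular. Once the seed and the spine data are fixed, the estimators $T_H$ of Definition 1 give a local rule on each copy. Here we set $\hat r_e=0$ when the corresponding $T_H$ fails. The marginal of any member of $\mathcal P(G)$ on a copy belongs to $\mathcal P(G^0)$. So if the global error is at most $\varepsilon$, all $M$ rules succeed.

Suppose that (6) is violated. For copy $j$, with its sets $H_e$ fixed, consider the vectors in $\mathbb R^\Theta$ of failure probabilities of all local rules. They form a convex set, because rules can be mixed through the seed. By Proposition 2, this set is disjoint from $(-\infty,\eta]^\Theta$. A separating hyperplane gives a probability distribution $\nu_j$ on $\Theta$ under which every rule has average failure probability at least $\eta$.

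Draw the pairs $(a_j,b_j)$ independently from the $\nu_j$. Given the seed and the spine data, the $M$ success events are independent, and each has probability at most $1-\eta$. The average success probability of the estimator is therefore at most $(1-\eta)^M<\gamma$, a contradiction.

Thus (6) holds. Since $m\ge p/(12M)$ and $k\le p/C_\gamma$, both conclusions follow when $C_\gamma$ is large enough. ∎

**Corollary 2.** Fix a success probability in $(0,1)$ and the accuracy $\varepsilon_0$, and consider $\kappa_0$-regular Gaussian networks on $p$ vertices. For $2\le k=o(p)$, the worst-case sample size of the best $k$-collapsible estimator is $\exp(\Theta(p))$. That of the MLE is $O(\log p)$.

*Proof.* Combine Theorems 1 and 2 with Proposition 1. ∎

In particular, on the graphs of Theorem 2 with $k=\lfloor p/C_\gamma\rfloor$, an accurate Gaussian estimator with subexponential sample size has an edge whose collapsible d-convex supersets all have $\Omega(p)$ vertices. The d-convex hull of that edge has two vertices, and its strong d-convex hull has at most $p$.

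**Remark 2.** The Gaussian bound persists, with maximum degree 8 and different constants, when accuracy is required only for variances and edge covariances. Accuracy on non-edges was used only to obtain $|\rho_t|\le\delta$ in Lemma 2.

For each $t=0,\dots,m$, add to $W_3$ two childless vertices $Z_t^\pm=s(A_t\pm B_t)+\xi_t^\pm$. Here $2s^2=1-\delta/2$, and the $\xi_t^\pm$ are independent normal errors of variance $\delta/2$. In any correlation matrix, the Cauchy–Schwarz inequality gives
$$(\Sigma_{Z_t^\pm A_t}\pm\Sigma_{Z_t^\pm B_t})^2\le2(1\pm\rho_t).$$
Accuracy on the new edges therefore forces $|\rho_t|\le\delta/2+O(\theta+\varepsilon)\le\delta$ for small $\theta$ and $\varepsilon$. The rest of the proof is unchanged. Thus exponentially many observations are needed merely to make accurate local estimates compatible with some distribution in the model.

## 5. Conclusion

The strong d-convex hull is minimal for maximum likelihood, but another estimator reaches the d-convex hull, and no consistent estimator can go further. For Gaussian networks, this improvement raises the worst-case sample size from at most logarithmic to exponential in the number of variables. The same cost applies to any estimator that collapses around every edge onto a d-convex set of sublinear size.

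The results have three limitations. The lower bound concerns one fitted network that serves all queries, so it does not rule out accurate but mutually incompatible answers to separate queries. It is a worst-case bound, and its constants have not been optimized. Finally, for binary variables it is exponential only when the required error is exponentially small. Whether constant accuracy also requires exponentially many binary observations remains open.

## References

Asmussen, S., Edwards, D., 1983. Collapsibility and response variables in contingency tables. Biometrika 70, 567–578.

Ben-David, E., Rajaratnam, B., 2012. Positive definite completion problems for directed acyclic graphs. arXiv:1201.0310.

Blum, M., Luby, M., Rubinfeld, R., 1993. Self-testing/correcting with applications to numerical problems. Journal of Computer and System Sciences 47, 549–595.

Chickering, D.M., 1995. A transformational characterization of equivalent Bayesian network structures, in: Conference on Uncertainty in Artificial Intelligence, pp. 87–98.

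Deng, Y., Sun, Y., Li, Z., Liu, H., 2026. Estimate collapsibility of causal effects in completed partial DAGs via strong d-convex hulls. arXiv:2606.08941.

Deng, Y., Sun, Y., Liu, H., 2025. Identifying collapsible sets in directed graphical models via inducing paths. Statistics and Computing 35, 115.

Frydenberg, M., 1990. Marginalization and collapsibility in graphical interaction models. The Annals of Statistics 18, 790–805.

Gemmell, P., Lipton, R., Rubinfeld, R., Sudan, M., Wigderson, A., 1991. Self-testing/correcting for polynomials and for approximate functions, in: ACM Symposium on Theory of Computing.

Guo, F.R., Perković, E., Rotnitzky, A., 2023. Variable elimination, graph reduction and the efficient g-formula. Biometrika 110, 739–761.

Heng, P., Sun, Y., Guo, J., 2026. Structural dimension reduction in Bayesian networks. arXiv:2601.08236.

Kim, S.H., Kim, S.H., 2006. A note on collapsibility in DAG models of contingency tables. Scandinavian Journal of Statistics 33, 575–590.

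Maathuis, M.H., Kalisch, M., Bühlmann, P., 2009. Estimating high-dimensional intervention effects from observational data. The Annals of Statistics 37, 3133–3164.

Studený, M., Hemmecke, R., Lindner, S., 2010. Characteristic imset: a simple algebraic representative of a Bayesian network structure, in: European Workshop on Probabilistic Graphical Models.

Wolfe, E., Spekkens, R.W., Fritz, T., 2019. The inflation technique for causal inference with latent variables. Journal of Causal Inference 7(2).

Xie, X., Geng, Z., 2009. Collapsibility for directed acyclic graphs. Scandinavian Journal of Statistics 36, 185–203.
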